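# Ball relaxation without strong convexity for the split feasibility problem with multiple output sets

Claude

*Autonomous unpublished manuscript*

*Abstract:* - Ball-relaxed projection algorithms presuppose strongly convex constraint functions with known moduli. We ask what happens when the modulus $\lambda$ given to the algorithm is too large, or when the function has none. We study the inertial viscosity algorithm of Zhang and Guan on consistent problems, for convex constraints whose subdifferentials are bounded on bounded sets, with an empty ball replaced by its centre. For each constraint we determine the exact range of the relaxation parameter that guarantees strong convergence, whichever correctly modelled constraints accompany it. This range always contains $(0,1]$. It is $(0,2]$ for all sublevel sets of a function if and only if the one-dimensional marginals of that function are $\lambda$-strongly convex where they strictly increase. Squared distance functions and the squared $\ell_1$-norm have this property with $\lambda=2$. For an ellipsoid with true modulus $\mu<\lambda$, the range ends exactly at $2/(1+\sqrt{1-\mu/\lambda})$.

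*Key-Words:* - split feasibility problem with multiple output sets, ball relaxation, overestimated modulus, self-adaptive step size, strong convergence.

## 1 Introduction

Let $H,H_1,\dots,H_m$ be real Hilbert spaces, let $A_j:H\to H_j$ be bounded linear operators, and let $q_j:H_j\to\mathbb R$ be convex. The split feasibility problem with multiple output sets asks for a point of

$$S=\bigcap_{j=1}^m A_j^{-1}(Q_j),\qquad Q_j=\{y\in H_j:q_j(y)\le0\}.\tag{1}$$

Constraints on the input are included by taking $H_j=H$ and $A_j=I$. The problem is due to Reich et al. [1] and extends that of Censor and Elfving [2].

Byrne's CQ method [3] needs exact projections. Yang [4] replaced the constraint sets by half-spaces; see [5] for multiple output sets. Yu et al. [6] used instead the balls

$$\Big\{z:\ q(y)+\langle\zeta,z-y\rangle+\frac\lambda2\|z-y\|^2\le0\Big\},\qquad \zeta\in\partial q(y),\tag{2}$$

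and Taddele et al. [7] treated several sets in this way. Zhang and Guan [8] combined these balls with selection of the largest residual, a self-adaptive step size in the spirit of [9], inertia and viscosity. In [6–8] the function $q$ is assumed to be $\lambda$-strongly convex, so that the ball contains the constraint set.

The experiment in [8] does not meet this assumption. It uses $\lambda=2$ and the functions

$$c_i(x)=\sum_{k=i}^N10^{\frac{k-1}{N-1}}x_k^2-1.\tag{3}$$

For $i\ge2$ they do not depend on $x_1$, so their sublevel sets are unbounded and lie in no ball. The reported runs converge nevertheless. This raises a question: *what does the algorithm really require of $q$ and $\lambda$?*

We answer it under assumptions (A1)–(A2) and conditions (C1)–(C4) of Section 3, replacing an empty ball by its centre. To each pair $(q,\lambda)$ we attach a number $\rho^*(q,\lambda)\in[1,2]$.

- The algorithm converges strongly if the relaxation parameters do not exceed any $\rho^*(q_j,\lambda_j)$ (Theorem 3.1). For parameters at most $1$, no strong convexity is needed and the $\lambda_j>0$ are arbitrary.
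- The bound is exact for every individual function. Above it, one can add correctly modelled constraints and choose the remaining parameters so that an infeasible point recurs forever (Theorem 3.2). This is a worst-case statement, and a particular problem may tolerate more.
- The functions with $\rho^*=2$ at every level are characterized by their marginals and by a local inequality (Theorem 4.1). For twice differentiable $q$ the condition is $\|\nabla q\|^2\,\nabla^2q\succeq\lambda\,\nabla q\otimes\nabla q$. It covers (3).

The closest earlier work outside the strongly convex case concerns smooth constraints with $\lambda$ at least the Lipschitz constant of $\nabla q$. Then (2) lies inside the constraint set, as in the moving balls method of Auslender et al. [10]. Singh and Necoara [11] project onto one such ball at a time and allow empty balls, and our convention follows their idea. We know of no necessary and sufficient condition for these methods.

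Weakenings of strong convexity relative to the set of minimizers are studied in [12], whereas ours involves all sublevel sets. Our Hessian inequality is a normalized form of the one describing exp-concavity [13]. The proof of Theorem 3.2 turns a vector by many small projections, a device familiar from [14, 15].

Section 2 contains definitions and lemmas. Section 3 treats convergence and its failure, Section 4 gives the characterization, and Section 5 contains examples.

## 2 Preliminaries

We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$, and use standard facts on projections and subdifferentials from [17]. In this section $q$ is a continuous convex function on a real Hilbert space, $Q=\{q\le0\}$ is nonempty, and $\lambda>0$. For a nonzero subgradient $\zeta$ we always put

$$\gamma=\|\zeta\|,\qquad u=\zeta/\gamma.$$

**Definition 2.1** For $\zeta\in\partial q(y)$, let $B(y,\zeta)$ be the closed ball with centre $y-\zeta/\lambda$ and radius $\lambda^{-1}\sqrt{(\|\zeta\|^2-2\lambda q(y))_+}$.

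This is the set (2) whenever (2) is nonempty, and it is a single point otherwise. If $q(y)\le0$, then $y\in B(y,\zeta)$. If $q(y)>0$, then $\zeta\ne0$ and

$$y-P_{B(y,\zeta)}y=su,\qquad s=\frac{\gamma-\sqrt{(\gamma^2-2\lambda q(y))_+}}{\lambda}.\tag{4}$$

In this case

$$0<s\le\frac\gamma\lambda,\qquad \gamma s-\frac\lambda2s^2\le q(y).\tag{5}$$

The last inequality is an equality if (2) is nonempty, and $s=\gamma/\lambda$ if (2) is empty.

**Definition 2.2** The *relaxation bound* $\rho^*(q,\lambda)$ is the largest $\rho\le2$ such that

$$\rho s\le2\langle u,y-z\rangle\quad\text{whenever }q(y)>0,\ \zeta\in\partial q(y),\ z\in Q.\tag{6}$$

**Definition 2.3** Let $\mu\ge0$. A continuous convex function $q$ is *normally $\mu$-convex* if, for all $y,z$ and all nonzero $\zeta\in\partial q(y)$,

$$q(z)\ge q(y)+\int_0^{\langle u,z-y\rangle}(\gamma+\mu t)_+\,dt.\tag{7}$$

For $\mu=0$ this is the subgradient inequality. The right side is nondecreasing in $\mu$ and is at most $q(y)+\langle\zeta,z-y\rangle+\frac\mu2\langle u,z-y\rangle^2$. Hence every $\mu$-strongly convex function is normally $\mu$-convex.

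**Lemma 2.1** (1) If $q$ is normally $\mu$-convex, then

$$\rho^*(q,\lambda)\ge\frac{2}{1+\sqrt{(1-\mu/\lambda)_+}}.\tag{8}$$

If $\mu\ge\lambda$, the set (2) is never empty.

(2) Always $\rho^*(q,\lambda)\ge1$. Moreover, for $q(y)>0$ and $z\in Q$,

$$s\le2\|y-z\|,\qquad q(y)\le s\max\{\gamma,\lambda\|y-z\|\}.\tag{9}$$

**Proof** We may assume $\mu\le\lambda$. Let $q(y)>0$, $z\in Q$ and $k=\langle u,y-z\rangle$. Then $k>0$, and (7) gives

$$q(y)\le\int_0^k(\gamma-\mu t)_+\,dt.$$

For $\mu=\lambda$ this yields $q(y)\le\gamma^2/(2\lambda)$, so (2) is nonempty.

For (8) we must show $s\le k(1+\sqrt{1-\mu/\lambda})$, and we may suppose $k<s$. Then $\mu k\le\gamma$, and by (5)

$$\gamma s-\frac\lambda2s^2\le q(y)\le\gamma k-\frac\mu2k^2.$$

Since $\gamma\ge\lambda s$, it follows that $\lambda s(s-k)\le\frac\lambda2s^2-\frac\mu2k^2$. This is $(s-k)^2\le(1-\mu/\lambda)k^2$, which proves (8).

Taking $\mu=0$ gives $\rho^*\ge1$ and the first inequality in (9). If (2) is nonempty, then $q(y)\le\gamma s$. Otherwise $q(y)\le\gamma\|y-z\|=\lambda s\|y-z\|$. □

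**Lemma 2.2** [16] Let $a_n\ge0$, $\eta_n\ge0$ and $t_n\in(0,1)$ with $\sum t_n=\infty$. Let $\delta_n,\chi_n\in\mathbb R$ with $\chi_n\to0$. Suppose that

$$a_{n+1}\le(1-t_n)a_n+t_n\delta_n,\qquad a_{n+1}\le a_n-\eta_n+\chi_n,$$

and that $\limsup_k\delta_{n_k}\le0$ for every subsequence with $\eta_{n_k}\to0$. Then $a_n\to0$.

## 3 Algorithm and its convergence

We make two assumptions.

(A1) The set $S$ is nonempty.

(A2) Each $q_j$ is convex and continuous, and $\partial q_j$ is bounded on bounded sets.

Fix arbitrary numbers $\lambda_j>0$ and a contraction $g:H\to H$ with constant $\kappa\in[0,1)$. The following is the algorithm of [8], with the balls of Definition 2.1.

**Algorithm 3.1** Choose $x_0,x_1\in H$. For $n\ge1$:

1. Put $y_n=x_n+\beta_n(x_n-x_{n-1})$.
2. For each $j$, choose $\zeta_{j,n}\in\partial q_j(A_jx_n)$ and form the ball $B_{j,n}=B(A_jx_n,\zeta_{j,n})$ for $(q_j,\lambda_j)$. Put $r_{j,n}=(I-P_{B_{j,n}})A_jy_n$.
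3. Choose $j_n$ maximizing $\|r_{j,n}\|$, and put $r_n=r_{j_n,n}$.
4. Compute

$$\tau_n=\frac{\rho_n\|r_n\|^2}{\|A_{j_n}^*r_n\|^2+\theta_n},\qquad w_n=y_n-\tau_nA_{j_n}^*r_n,\tag{10}$$

$$x_{n+1}=\alpha_ng(y_n)+(1-\alpha_n)w_n.\tag{11}$$

The parameters are subject to the following conditions.

(C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

(C2) $\inf\rho_n>0$.

(C3) $\beta_n\in[0,1)$ and $\beta_n\|x_n-x_{n-1}\|/\alpha_n\to0$.

(C4) $0<\underline\theta:=\inf\theta_n\le\sup\theta_n<\infty$.

The balls are built at $x_n$ but applied to $y_n$. This is harmless when they contain $Q_j$, but here it needs an argument.

**Theorem 3.1** Assume (A1)–(A2), (C1)–(C4) and

$$\sup_n\rho_n\le\bar\rho:=\min_j\rho^*(q_j,\lambda_j).\tag{12}$$

Then $\{x_n\}$ converges strongly to the unique point $x^*\in S$ with $x^*=P_Sg(x^*)$. Condition (12) always holds if $\rho_n\le1$.

**Proof** The point $x^*$ exists because $P_Sg$ is a contraction. Put $L=\max_j\|A_j\|$ and $\varepsilon_n=\|y_n-x_n\|$, so that $\varepsilon_n=o(\alpha_n)$. Let $\hat r_{j,n}=(I-P_{B_{j,n}})A_jx_n$. As $I-P_{B_{j,n}}$ is nonexpansive,

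$$\|r_{j,n}-\hat r_{j,n}\|\le L\varepsilon_n.\tag{13}$$

*Step 1: one iteration.* Write $A=A_{j_n}$, $\hat r=\hat r_{j_n,n}$, $\hat p=A(x_n-x^*)$, $p=A(y_n-x^*)$ and $\delta=L\varepsilon_n$. By (4), (6) and (9),

$$\frac{\bar\rho}2\|\hat r\|^2\le\langle\hat r,\hat p\rangle,\qquad\|\hat r\|\le2\|\hat p\|.$$

Both are trivial if $q_{j_n}(Ax_n)\le0$, since then $\hat r=0$. Using $\|r_n-\hat r\|\le\delta$, $\|p-\hat p\|\le\delta$ and $\bar\rho\le2$, we get

$$\frac{\bar\rho}2\|r_n\|^2-\langle r_n,p\rangle\le3\delta\|\hat r\|+\delta\|\hat p\|+2\delta^2\le7\delta\|p\|+9\delta^2\le E_n,$$

where $E_n=9L^2\varepsilon_n(\|y_n-x^*\|+\varepsilon_n)$. By (10) and (12),

$$\tau_n(\|A^*r_n\|^2+\theta_n)\le2\langle r_n,p\rangle+2E_n.$$

Therefore

$$\begin{aligned}\|w_n-x^*\|^2&=\|y_n-x^*\|^2-2\tau_n\langle r_n,p\rangle+\tau_n^2\|A^*r_n\|^2\\&\le\|y_n-x^*\|^2+2\tau_nE_n-\underline\theta\tau_n^2\\&\le\|y_n-x^*\|^2-\frac{\underline\theta}2\tau_n^2+\frac{2E_n^2}{\underline\theta}.\end{aligned}\tag{14}$$

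*Step 2: boundedness.* With $K=9L^2\sqrt{2/\underline\theta}$, inequality (14) gives

$$\|w_n-x^*\|\le(1+K\varepsilon_n)\|y_n-x^*\|+K\varepsilon_n^2.$$

For large $n$ we have $K\varepsilon_n\le(1-\kappa)\alpha_n/2$ and $\varepsilon_n\le\alpha_n$. Then (11) yields

$$\|x_{n+1}-x^*\|\le\Big(1-\frac{1-\kappa}2\alpha_n\Big)\|x_n-x^*\|+\alpha_n\big(\|g(x^*)-x^*\|+1+K\big).$$

Thus $\{x_n\}$ is bounded, and so are $\{y_n\}$, $\{w_n\}$ and $\{r_n\}$.

*Step 3: convergence.* We follow the usual viscosity argument. From (11),

$$\|x_{n+1}-x^*\|^2\le\alpha_n\kappa^2\|y_n-x^*\|^2+(1-\alpha_n)\|w_n-x^*\|^2+2\alpha_n\langle g(x^*)-x^*,x_{n+1}-x^*\rangle.$$

Put $a_n=\|x_n-x^*\|^2$, $t_n=(1-\kappa^2)\alpha_n$ and $\eta_n=(1-\alpha_n)\underline\theta\tau_n^2/2$. By (14) and boundedness, there is a constant $M$ such that

$$a_{n+1}\le(1-t_n)a_n-\eta_n+t_n\delta_n,\qquad \delta_n=\frac{2\langle g(x^*)-x^*,x_{n+1}-x^*\rangle+M\varepsilon_n/\alpha_n}{1-\kappa^2}.$$

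The sequence $\{\delta_n\}$ is bounded, so $\chi_n=t_n\delta_n\to0$.

Suppose that $\eta_{n_k}\to0$. Then $\tau_{n_k}\to0$, and (10), (C2) and (C4) give $r_{n_k}\to0$. By the choice of $j_n$ and (13), $\hat r_{j,n_k}\to0$ for every $j$. By (9) and (A2),

$$\limsup_k q_j(A_jx_{n_k})\le0.$$

Each $q_j\circ A_j$ is weakly lower semicontinuous, so all weak cluster points of $\{x_{n_k}\}$ lie in $S$. Also $x_{n_k+1}-x_{n_k}\to0$. Since $\langle g(x^*)-x^*,x-x^*\rangle\le0$ for $x\in S$, we obtain $\limsup_k\delta_{n_k}\le0$. Lemma 2.2 gives $a_n\to0$.

The last assertion follows from Lemma 2.1(2). □

We now show that (12) cannot be relaxed for any function.

**Theorem 3.2** Let $q$ be continuous and convex on $H_1$, with $\{q\le0\}\ne\emptyset$. Let $\lambda>0$ and $\rho^*(q,\lambda)<\rho\le2$. Then there is a consistent problem (1) on $H=H_1\times\mathbb R$ with the following properties.

1. The first constraint is $q_1=q$, with $\lambda_1=\lambda$. The others are compact intervals in $\mathbb R$, given by strongly convex quadratics used with their true modulus.
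2. For a suitable starting point, contraction $g$, choice of subgradients and parameters satisfying (C1)–(C4) with $\rho_n\equiv\rho$, Algorithm 3.1 returns to one point outside $S$ infinitely often.

If $q$ takes a negative value, the problem can be chosen to have a point at which all the inequalities are strict.

**Proof** Since (6) fails for $\rho$, there are $y$ with $q(y)>0$, a subgradient $\zeta\in\partial q(y)$, a point $z$ with $q(z)\le0$, and a number $\omega$ such that

$$1\le\frac{2\langle u,y-z\rangle}{s}<\omega<\rho.\tag{15}$$

If $q$ takes a negative value, we move $z$ slightly so that $q(z)<0$.

*Step 1: geometry.* Let $A_1(v,t)=v$, and put

$$x^*=(z,0),\qquad a=(y-z,1),\qquad b=a-\omega s(u,0).$$

By (15), $\|b\|>\|a\|$. The vectors $a$ and $b$ are distinct and have the same nonzero last coordinate. So they span a plane and make an angle $\phi\in(0,\pi)$. Choose $N\ge2$ and $R_0$ with

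$$\|a\|<R_0<\|b\|\cos^N(\phi/N).$$

In that plane, let $e_0=b/\|b\|,e_1,\dots,e_N=a/\|a\|$ be unit vectors at successive angles $\phi/N$. For $1\le k\le N$, let $f_k$ be the unit vector in the plane with

$$\langle f_k,e_i\rangle=\sin\big((k-i)\phi/N\big),\qquad 0\le i\le N,$$

and put $h_k=0$. Put also $f_{N+1}=e_N$ and $h_{N+1}=\|a\|$. We add the $N+1$ slabs

$$-\|b\|\le\langle f_k,x-x^*\rangle\le h_k.\tag{16}$$

They all contain $x^*$, so the problem is consistent. If $q(z)<0$, then $x^*-te_0$ satisfies all inequalities strictly for small $t>0$.

*Step 2: the constraints.* Put

$$\delta=\min\{\|a\|\sin(\phi/N),\,R_0-\|a\|\},\qquad \sigma_k=(3\|b\|/\delta)^{N+2-k}.$$

Represent slab $k$ by the operator $A_{k+1}x=\sigma_k\langle f_k,x\rangle$ and the corresponding interval $[l_k,l_k']$. Take $q_{k+1}(t)=(t-l_k)(t-l_k')$ and $\lambda_{k+1}=2$. Its balls all coincide with the interval. A point at distance $d$ from slab $k$ therefore has a residual of norm $\sigma_kd$.

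*Step 3: the parameters.* Take $g\equiv x^*$, $\beta_n=0$ and $\alpha_n=\epsilon/n$. Here $\epsilon\in(0,1)$ is so small that

$$(1-\epsilon)^{N+1}\|b\|\cos^N(\phi/N)\ge R_0,\qquad\frac{\|a\|}{1-\epsilon}\le\frac{\|a\|+R_0}2.\tag{17}$$

Then (11) reads $x_{n+1}-x^*=(1-\alpha_n)(w_n-x^*)$.

Suppose slab $k$ is selected and its upper inequality is violated by $d$. For any $\omega_n\in(0,\rho)$, the choice

$$\theta_n=\sigma_k^4d^2(\rho/\omega_n-1)\tag{18}$$

gives $w_n=x_n-\omega_ndf_k$. The same holds for the first constraint at the point $x^*+a$ with the subgradient $\zeta$, when $\sigma_k,d,f_k$ are replaced by $1,s,(u,0)$. We shall use only $\omega_n\in[1/2,\omega]$ and, for slabs, $d\in[\delta,\|b\|]$. So (C4) will hold.

*Step 4: the orbit.* Start at $x_0=x_1=x^*+a$. This point lies in all the slabs and violates the first constraint. With $\omega_n=\omega$, it is sent to $x^*+(1-\alpha_n)\|b\|e_0$.

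Consider next a point $x^*+Re_{k-1}$ with $1\le k\le N+1$ and $R_0\le R\le\|b\|$. At this point:

- the slabs with index below $k$ are satisfied;
- slab $k$ is violated by at least $\delta$;
- no slab is violated by more than $\|b\|$;
- the first constraint has residual at most $2\|b\|$, by (9).

Since $\sigma_k\delta$ exceeds both $2\|b\|$ and $\sigma_i\|b\|$ for $i>k$, slab $k$ is selected.

For $k\le N$ take $\omega_n=1$. The next point is $x^*+(1-\alpha_n)R\cos(\phi/N)e_k$. By (17), the radius stays at least $R_0$ during these $N$ steps. For $k=N+1$ take

$$\omega_n=\frac{R-\|a\|/(1-\alpha_n)}{R-\|a\|},$$

which lies in $[1/2,1]$ by (17). The next point is $x^*+\|a\|e_N=x_1$.

Thus the algorithm returns to $x_1\notin S$ every $N+2$ steps. □

## 4 The functions that admit the full range

For a unit vector $e$, the *marginal* of $q$ in the direction $e$ is the convex function

$$\varphi_e(t)=\inf\{q(z):\langle e,z\rangle=t\}.$$

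**Theorem 4.1** Let $q$ be a continuous convex function on a real Hilbert space, and let $\lambda>0$. The following statements are equivalent.

(i) $q$ is normally $\lambda$-convex.

(ii) $\rho^*(q-\ell,\lambda)=2$ for every $\ell$ with $\{q\le\ell\}\ne\emptyset$.

(iii) For every $y$ and every nonzero $\zeta\in\partial q(y)$, as $v\to0$,

$$q(y+v)\ge q(y)+\langle\zeta,v\rangle+\frac\lambda2\big(\langle u,v\rangle_-\big)^2-o(\|v\|^2).\tag{19}$$

(iv) Every finite-valued marginal of $q$ is $\lambda$-strongly convex on each open interval on which it is strictly increasing.

If $q$ is twice Fréchet differentiable, these are also equivalent to

$$\|\nabla q(y)\|^2\langle\nabla^2q(y)v,v\rangle\ge\lambda\langle\nabla q(y),v\rangle^2\quad\text{for all }y,v.\tag{20}$$

**Proof** (i)⇒(ii). Apply Lemma 2.1 to $q-\ell$.

(ii)⇒(iii). Let $\|v\|<\gamma/\lambda$ and $k=-\langle u,v\rangle$. We prove (19) without a remainder. For $k\le0$ it is the subgradient inequality. Let $k>0$, and suppose that

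$$\ell:=q(y+v)<q(y)-\gamma k+\frac\lambda2k^2.$$

Then $\ell<q(y)$. The function $t\mapsto q(y)-\ell-\gamma t+\frac\lambda2t^2$ decreases on $[0,\gamma/\lambda]$ and is positive at $k$. Hence the number $s$ in (4), formed for $q-\ell$, exceeds $k$. So (6) fails for $\rho=2$ and $z=y+v$, contrary to (ii).

(iii)⇒(iv). Let $\varphi=\varphi_e$ be finite-valued. The infimum defining $\varphi$ need not be attained, so we regularize. For $\epsilon=1,\frac12,\frac13,\dots$ put

$$\psi_\epsilon(t)=\min\Big\{q(z)+\frac\epsilon2\|z\|^2:\langle e,z\rangle=t\Big\},$$

and let $y_\epsilon(t)$ be the minimizer. The convex functions $\psi_\epsilon$ decrease pointwise to $\varphi$. Since $q(y_\epsilon(t))\ge\varphi(t)$,

$$\epsilon\|y_\epsilon(t)\|^2\le2\big(\psi_\epsilon(t)-\varphi(t)\big)\to0.\tag{21}$$

Call $t$ *regular* if $\varphi$ is differentiable at $t$ and every $\psi_\epsilon$ has a second-order expansion there, with second derivative $\psi_\epsilon''(t)$. Almost every $t$ is regular. At such points $\psi_\epsilon'(t)\to\varphi'(t)$, by convexity.

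Fix a regular $t$ with $\varphi'(t)>0$. Put $y=y_\epsilon(t)$ and $c=\psi_\epsilon'(t)$. The point $y$ minimizes $q+\frac\epsilon2\|\cdot\|^2-c\langle e,\cdot\rangle$ over the whole space. Hence

$$\zeta:=ce-\epsilon y\in\partial q(y).$$

By (21), $\zeta\to\varphi'(t)e$ as $\epsilon\to0$. In particular $c>0$ and $\zeta\ne0$ for small $\epsilon$. Fix such an $\epsilon$.

For $\delta>0$ put $v=y_\epsilon(t-\delta)-y$, so that $\langle e,v\rangle=-\delta$. Then

$$\psi_\epsilon(t-\delta)-\psi_\epsilon(t)+c\delta=\big[q(y+v)-q(y)-\langle\zeta,v\rangle\big]+\frac\epsilon2\|v\|^2.$$

As $\delta\to0$, the left side is $\frac12\psi_\epsilon''(t)\delta^2+o(\delta^2)$. The bracket is nonnegative, so $\|v\|=O(\delta)$. Now (19) gives

$$\lambda\big(\langle u,v\rangle_-\big)^2+\epsilon\|v\|^2\le\psi_\epsilon''(t)\delta^2+o(\delta^2).\tag{22}$$

On the other hand,

$$c\delta=-\langle\zeta+\epsilon y,v\rangle\le\gamma\langle u,v\rangle_-+\epsilon\|y\|\|v\|.$$

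By the Cauchy–Schwarz inequality,

$$c^2\delta^2\le\Big(\frac{\gamma^2}\lambda+\epsilon\|y\|^2\Big)\Big(\lambda\big(\langle u,v\rangle_-\big)^2+\epsilon\|v\|^2\Big).\tag{23}$$

Combining (22) and (23) and letting $\delta\to0$, we obtain

$$\psi_\epsilon''(t)\ge\frac{c^2}{\gamma^2/\lambda+\epsilon\|y\|^2}.$$

As $\epsilon\to0$, both $c$ and $\gamma$ tend to $\varphi'(t)$. By (21), $\liminf_\epsilon\psi_\epsilon''(t)\ge\lambda$.

Let $t_1<t_2$ be regular points with $\varphi'(t_1)>0$. Monotonicity of $\psi_\epsilon'$ and Fatou's lemma give

$$\varphi'(t_2)-\varphi'(t_1)\ge\liminf_\epsilon\int_{t_1}^{t_2}\psi_\epsilon''(t)\,dt\ge\lambda(t_2-t_1).$$

This proves (iv).

(iv)⇒(i). Let $0\ne\zeta\in\partial q(y)$, and put $\varphi=\varphi_u$ and $t_0=\langle u,y\rangle$. The subgradient inequality shows that $\varphi$ is finite-valued, that $\varphi(t_0)=q(y)$, and that $\gamma\in\partial\varphi(t_0)$.

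By (iv), $\varphi'(t_0+t)\ge\gamma+\lambda t$ for almost every $t>0$. For almost every $t<0$, either $\varphi'(t_0+t)\le0$, or (iv) gives $\varphi'(t_0+t)\le\gamma+\lambda t$. In both cases $\varphi'(t_0+t)\le(\gamma+\lambda t)_+$. Integrating and using $q(z)\ge\varphi(\langle u,z\rangle)$, we obtain (7).

Finally, for twice differentiable $q$, Taylor's formula shows that (iii) is equivalent to (20). The restriction on the sign of $\langle u,v\rangle$ disappears because (20) is even in $v$. □

Together with Section 3, this identifies the hypothesis that replaces strong convexity.

**Corollary 4.1** Let $q$ satisfy (A2), and let $\lambda>0$. Consider all problems satisfying (A1)–(A2) in which each constraint is either of the form $q-\ell$ with parameter $\lambda$, or strongly convex and used with its modulus. Algorithm 3.1 converges to a solution on all of them, for every run satisfying (C1)–(C4) and $\sup\rho_n<2$, if and only if $q$ is normally $\lambda$-convex. In that case the convergence is strong and the sets (2) are never empty.

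**Proof** Sufficiency follows from Lemma 2.1 and Theorem 3.1. If $q$ is not normally $\lambda$-convex, Theorem 4.1 gives a level $\ell$ with $\rho^*(q-\ell,\lambda)<2$. Apply Theorem 3.2 with $\rho$ strictly between this number and $2$. □

## 5 Examples

**Example 5.1 (squared gauges).** Let $p\ge0$ be continuous, sublinear and not identically zero. Put $q=p^2-1$ and

$$\mu_p=2\inf\{\|\eta\|^2:\ \eta\in\partial p(y),\ p(y)>0\}.$$

We claim that $q$ is normally $\mu_p$-convex and that (8) is an equality:

$$\rho^*(q,\lambda)=\frac2{1+\sqrt{(1-\mu_p/\lambda)_+}}.\tag{24}$$

The nonzero subgradients of $q$ are $\zeta=2p(y)\eta$ with $p(y)>0$ and $\eta\in\partial p(y)$. Here $\langle\eta,\cdot\rangle\le p$ and $\langle\eta,y\rangle=p(y)$. With $\mu=2\|\eta\|^2$, the right side of (7) equals $(\langle\eta,z\rangle_+)^2-1$, which is at most $q(z)$. This proves normal convexity, and with it the lower bound in (24).

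For the upper bound, suppose that $\nu=2\|\eta\|^2/\lambda<1$. Rescale $y$ so that $p(y)=(1-\nu)^{-1/2}$, which leaves $\partial p(y)$ unchanged. Then $\gamma^2=2\lambda q(y)$, so $s=\gamma/\lambda$. For $z=y/p(y)$ we find

$$\frac{2\langle u,y-z\rangle}s=\frac2\nu\Big(1-\frac1{p(y)}\Big)=\frac2{1+\sqrt{1-\nu}}.$$

Taking the infimum over $\eta$ proves (24). We note four cases.

(a) Let $p(y)^2=\sum_{k\ge i}b_ky_k^2$ be a finite nonempty sum with $b_k>0$. Then $\mu_p=2\min_{k\ge i}b_k$. All weights in the experiment of [8] are at least $1$, and an empty sum gives a constraint that is never violated. So $\rho^*=2$ for all its constraints with $\lambda=2$, and Theorem 3.1 justifies that experiment.

(b) For $p=\|\cdot\|_1$ on $\mathbb R^N$, we have $\mu_p=2$ in every dimension. The $\ell_1$-ball thus admits the full range with $\lambda=2$. For $N\ge2$ it is not a sublevel set of any strongly convex function.

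(c) For an ellipsoid, overestimating the modulus by $1\%$ lowers $\rho^*$ to about $1.82$. Doubling the modulus lowers it to about $1.17$.

(d) Let $p(y)=\|Ty\|$, where $T$ is a bounded operator whose range is not closed. Then $\mu_p=0$, and $\rho^*=1$ for every $\lambda$.

**Example 5.2 (further normally convex functions).**

(a) For any nonempty closed convex set $C$, the function $q=\operatorname{dist}(\cdot,C)^2$ is normally $2$-convex. Indeed, the right side of (7) is $(\langle u,z-P_Cy\rangle_+)^2$, which is at most $q(z)$.

(b) Let $f$ be continuous and $\mu$-strongly convex. Let $T$ be a bounded operator with $\|Tv\|\ge\sigma\|v\|$ on $(\ker T)^\perp$, where $\sigma>0$. The subgradients of $f\circ T$ lie in $(\ker T)^\perp$, so $\|Tv\|\ge\sigma|\langle u,v\rangle|$ for all $v$. By (19), $f\circ T$ is normally $\mu\sigma^2$-convex.

(c) If $q_1$ and $q_2$ are normally $\mu$-convex, so is $(y_1,y_2)\mapsto q_1(y_1)+q_2(y_2)$. This follows from (19) and the Cauchy–Schwarz inequality.

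**Example 5.3 (failure with constant $\rho_n$ and $\theta_n$).** The orbit in Theorem 3.2 is steered by $\theta_n$. With empty balls, failure above the bound (8) can also occur with constant $\theta_n$, for an interval of starting points.

Let $0<\mu<\lambda$ and $2/(1+\sqrt{1-\mu/\lambda})<\rho<2$. On $H=\mathbb R$ take the single constraint

$$q(y)=a|y|+\frac\mu2y^2,\qquad a=\frac{2\lambda}\rho-\mu>0,$$

with $A_1=I$. At $y=1$ we have $\gamma=2\lambda/\rho$. The inequality $\gamma^2<2\lambda q(1)$ is equivalent to $(2/\rho-1)^2<1-\mu/\lambda$, which holds. So the set (2) is empty for $y$ near $1$, and there $s=(a+\mu y)/\lambda$.

With $\beta_n=0$, $\rho_n=\rho$ and $\theta_n=\theta$, step (10) is an odd map $T_\theta$. Near $1$ it is given by

$$T_\theta y=y-\frac{\rho s^3}{s^2+\theta}.$$

We have $T_0(1)=-1$ and $|T_0'(1)|=|1-\rho\mu/\lambda|<1$. Hence $T_0$ maps a small closed interval $J$ centred at $1$ into the interior of $-J$. The same is true of $(1-\alpha)T_\theta$ for all small $\alpha$ and $\theta$.

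Take $g\equiv0$ and $\alpha_n=\epsilon/n$, with $\epsilon$ and $\theta$ small and positive. Then every orbit starting in $J$ alternates between $J$ and $-J$ forever, although $S=\{0\}$.
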